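\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}

\title{Input to state stability of gradient flows evaluated at the wrong point,\\
with an application to two-point policy search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In model-free control, the gradient of a loss is measured by running experiments with a dithered, rounded, or outdated parameter. When the loss blows up at the boundary of its domain, the resulting errors are not bounded additive disturbances. We show that a gradient flow need not be input to state stable with respect to the Euclidean norm of the parameter error, even for small errors. This happens for the linear quadratic regulator (LQR) loss of every controllable single-input plant of order at least five. We then prove that input to state stability holds globally once the error is measured in units of cost. The result covers every $C^2$ semialgebraic loss on an open set that has compact sublevel sets and a single critical point. Errors up to a fixed fraction of the excess cost preserve exact convergence, although they may change the gradient by an unbounded multiple of its length. For LQR, errors in the gain up to a fixed fraction of the closed-loop distance to instability (capped at one) are tolerated from every stabilizing initial gain. The same Lyapunov function gives almost sure global convergence of the randomized two-point method, under rules for the radius and the step that do not depend on the initial point. The constants depend on the loss and are not explicit.
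\end{abstract}

\section{Introduction}

Let $V$ be a loss function on an open set $\X\subseteq\R^n$, with compact sublevel sets and a single critical point. We put that point at the origin and take $V(0)=0$, so that $V$ is the excess cost. Sontag~\cite{S} asked how the gradient flow behaves when the gradient is only estimated, as it is when a feedback law is learned from experiments. He showed that $\dot x=-\nabla V(x)+u$ is input to state stable (ISS) if $|\nabla V|$ also has compact sublevel sets. For the LQR loss that hypothesis can fail at high gain, and Cui, Jiang and Sontag~\cite{CJS} proved ISS for sufficiently small $u$.

The estimates that motivated this theory have an additional feature: they use information from points other than $x$. A two-point estimate compares the costs at $x\pm\delta U$ for a random direction $U$, and its mean is the average of $\nabla V$ over a ball. A digital implementation rounds $x$. A slow experiment reports the gradient at an earlier value of $x$. We are thus led to the system
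\begin{equation}\label{eq:sys}
\dot x(t)=-\nabla V\bigl(x(t)+e(t)\bigr)+u(t),
\end{equation}
and to averages of its right-hand side over $e$.

The customary treatment absorbs $\nabla V(x)-\nabla V(x+e)$ into $u$, using a Lipschitz constant for $\nabla V$. There is no global constant of this kind when $V$ blows up at $\partial\X$, so the permitted error comes to depend on the initial cost. The obstacle is real. We show that, for the LQR loss of every controllable single-input plant of order at least five, arbitrarily small errors $e$ can hold~\eqref{eq:sys} on a periodic orbit of arbitrarily high cost. All the gains involved are stabilizing.

Our main result is that global ISS does hold with respect to a different measure of the error. We call it the \emph{spread}. Roughly, it is the amount by which the cost can change over a displacement of length $|e|$. We assume that $V$ is $C^2$ and semialgebraic, or more generally globally subanalytic. We assume no convexity, no Polyak--\L{}ojasiewicz inequality, and no regularity of $\partial\X$. There is then a number $\kappa>0$ such that, with $u=0$, errors of spread at most $\kappa V(x)$ preserve convergence from every initial state. A small constant spread $D$ leaves a time-averaged excess cost of order $D$.

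These errors can be much larger than the gradient. Take $V=x_1^4+x_2^2$ at the point $(s,0)$, with $s$ small. A displacement of order $\sqrt\kappa\,s^2$ is permitted. It changes the gradient by a quantity of order $s^2$, while the gradient has length $4s^3$. Hence $V$ cannot serve as a Lyapunov function, and most of our work goes into building one that can.

For LQR, the result says that the gain may be in error by a fixed fraction of the current distance to instability, capped at one. The fraction depends on the problem data but not on the initial gain. We also treat the randomized two-point method, with one random direction per step. For LQR with exact cost evaluations, we obtain a rule with a single small parameter. From every stabilizing gain it reaches a small neighborhood of the optimum with probability one, and it never tries a destabilizing gain.

\section{Probes on open subsets}

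Gradients are column vectors, and $\B(x,\delta)$ is the closed Euclidean ball. As in~\cite{S}, a \emph{size function} is a continuous $\omega:\X\to[0,\infty)$ that vanishes exactly at $0$ and has compact sublevel sets. Any two size functions bound each other through functions of class $\mathcal K_\infty$~\cite{S}.

We call a set or function \emph{tame} if it is globally subanalytic~\cite{DM}. Semialgebraic sets and functions are tame, and they suffice for all of our applications.

\begin{definition}
A \emph{tame loss} is a tame $C^2$ size function $V:\X\to\R$ such that $\nabla V(x)\ne0$ for all $x\neq0$.
\end{definition}

We use three standard consequences of tameness~\cite{DM}. First, tame functions of one variable grow at most polynomially. Applying this to maxima over the sublevel sets of $V$, we find an $N$ such that
\begin{equation}\label{eq:poly}
|x|+\frac1{\dist(x,\partial\X)}+|\nabla V(x)|+\|\nabla^2V(x)\|\le V(x)^N
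\qquad\text{whenever }V(x)\ge2 .
\end{equation}
The second term is absent if $\X=\R^n$. Second, $V(x)\ge|x|^a$ near $0$ for some $a>0$. Third, on every segment in $\X$, the function $V$ is piecewise monotone with a uniformly bounded number of pieces.

\begin{definition}
A \emph{probe} at $x$ consists of a radius $\delta\ge0$ with $\B(x,2\delta)\subset\X$, and a probability measure $\mu$ on $\B(x,\delta)$. Its \emph{reading} is $\int\nabla V\,d\mu$. Its \emph{spread} is
\[
\max\Bigl\{\Delta(x,\delta),\ \delta\!\int|\nabla V|\,d\mu\Bigr\},
\qquad\text{where}\quad
\Delta(x,\delta):=\max_{\B(x,2\delta)}V-\min_{\B(x,2\delta)}V .
\]
\end{definition}

The spread has the units of $V$, and it is at most $4\delta\max_{\B(x,2\delta)}|\nabla V|$. A point mass at $x+e$ gives~\eqref{eq:sys}. The uniform measure gives the mean of the two-point estimate, and in that case the spread is controlled by values of $V$ alone.

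\begin{lemma}\label{lem:two}
Let $V$ be a tame loss, $\delta>0$, and $\mu$ the uniform measure on $\B(x,\delta)$. If $U$ is uniform on the unit sphere, the reading equals
\[
\frac n{2\delta}\,\Ex\bigl[(V(x+\delta U)-V(x-\delta U))\,U\bigr].
\]
The spread is at most $M\Delta(x,\delta)$, where $M\ge1$ depends only on $V$.
\end{lemma}

\begin{proof}
The formula is the divergence theorem, as in~\cite{FKM}. On a chord of the ball parallel to the $i$th axis, piecewise monotonicity bounds the integral of $|\partial_iV|$ by a constant times $\Delta$. Integrating over all such chords bounds $\delta\int|\partial_iV|\,d\mu$ by a constant times $\Delta$.
\end{proof}

\subsection{Traps}

The next lemma concerns points that are $\delta$-stationary in the sense of Goldstein~\cite{G}.

\begin{lemma}\label{lem:trap}
Let $x\in\X$, and suppose that $0$ is a convex combination of vectors $\nabla V(y_i)$, with $y_i\in\X$ and $|y_i-x|<\delta$. Then~\eqref{eq:sys} has periodic solutions with $u=0$ and $|e|\le\delta$ that stay arbitrarily close to $x$.
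\end{lemma}

\begin{proof}
Let $y(t)$ cycle through the $y_i$, spending at each a short time proportional to its weight. Integrate $-\nabla V(y(t))$ starting from $x$, and put $e(t)=y(t)-x(t)$.
\end{proof}

\begin{example}\label{ex:plane}
On $\R^2$, let
\[
V(s,y)=s^2+a(s)\bigl(y-\phi(s)\bigr)^2,\qquad a(s)=(1+s^2)^5,\qquad|\phi'|\le1 .
\]
The minimizer is $(0,\phi(0))$. We have $|\partial_sV+\phi'\partial_yV|\ge2|s|$ and $(\partial_yV)^2\ge4a(y-\phi)^2$. Hence $|\nabla V|^2\ge V$ everywhere, and the flow is ISS with respect to additive inputs.

For $s,\eta>0$, the gradient at $(s,\phi(s)\pm\eta)$ is a positive multiple of
\[
\bigl(b(s)\mp\phi'(s),\ \pm1\bigr),\qquad b=\frac s{a\eta}+\frac{a'\eta}{2a}>0 .
\]
Let $s_\pm=s_0\pm\delta/4$ and $\eta\le\delta/4$. The two vectors at $s_+$ add up to a positive multiple of $(1,0)$. If
\[
|\phi'(s_+)-\phi'(s_-)|>b(s_+)+b(s_-),
\]
then one vector at $s_+$ and one at $s_-$ add up to a negative multiple of $(1,0)$. In that case Lemma~\ref{lem:trap} applies at $(s_0,\phi(s_0))$.

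(i) Take $\phi=1/(1+s^2)$, so that $V$ is a polynomial. Fix any $\delta>0$ and put $\eta=s_0^{-4}$. The left side is asymptotic to $3\delta s_0^{-4}$, and the right side is $O(s_0^{-5})$. There are therefore periodic solutions arbitrarily far out, however small the Euclidean bound on $e$.

(ii) Take $\phi'(s)=\sin s^3$, so that $V$ is analytic but not tame. Let $s_0^3\in2\pi\mathbb Z$, $\delta=\eps s_0^{-5}$ and $\eta=\delta/4$. The left side is asymptotic to $\frac32\eps s_0^{-3}$, and the right side is $O(s_0^{-4}/\eps)$. For large $s_0$ the spreads are $O(\eps^2)$. There are therefore periodic solutions arbitrarily far out, with arbitrarily small spread.
\end{example}

Thus, in what follows, the spread cannot be replaced by the radius, and tameness cannot be replaced by analyticity.

\section{A local construction}

We will apply the following proposition at the minimizer, at every boundary point, and at infinity.

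\begin{proposition}\label{prop:local}
Let $h\ge0$ be a tame $C^2$ function on a ball around $p\in\R^n$, with $h(p)=0$. On a smaller ball around $p$ there is a $C^1$ function $f$, with $f(p)=0$, such that:
\begin{itemize}
\item[(a)] $\nabla f(x)=(x-p)\log(1/|x-p|)+O(|x-p|)$;
\item[(b)] $|\nabla f(x)-\nabla f(y)|\le10\,|x-y|\log(1/|x-y|)$;
\item[(c)] $\nabla f\cdot\nabla h\ge\frac12h\log(1/h)$ wherever $h>0$.
\end{itemize}
\end{proposition}

The constants in (b) and (c) are absolute. Everything that depends on $h$ and $p$ enters through lower order terms, which the logarithms dominate. This will let a single $\kappa$ serve all boundary points.

In this section, $C$, $c$ and $O(\cdot)$ may depend on $h$ and $p$. We write $\Theta(v)=v\log(1/|v|)$, with $\Theta(0)=0$.

\subsection{Background results}

Given a partition of a set into manifolds, called strata, a vector field is \emph{stratified} if it is tangent at each point to the stratum of that point. The partition is \emph{compatible} with a subset if that subset is a union of strata. We quote four results.

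\begin{itemize}
\item[(F1)] \emph{Lipschitz stratification} (\cite{Mo}, \cite[Prop.~1.5]{P88}, \cite{P94}). Let $S$ be a compact tame set of dimension at most $j$. It has a finite stratification by tame smooth manifolds, compatible with any given finite family of tame subsets, with the following property. Let $S'$ be the closed set formed by the strata of dimension less than $j$, and let $W$ be compact with $S'\subseteq W\subseteq S$. Then every stratified field on $W$ that is bounded by $L$ and $L$-Lipschitz extends to a stratified $CL$-Lipschitz field on $S$. The constant $C$ does not depend on $W$.
\item[(F2)] \emph{Lipschitz graphs} (\cite{K,P94}). A bounded tame subset of $\R^q$ of dimension at most $j<q$ is a finite union of tame sets, each contained, in suitable orthonormal coordinates, in the graph of a Lipschitz map $\R^j\to\R^{q-j}$.
\item[(F3)] \emph{Uniformization and normal crossings} (\cite{BM}). A compact tame set is the image of a compact analytic manifold under an analytic map $\varphi$. Given finitely many linear forms, one can choose $\varphi$ so that, in suitable local coordinates at each point, every form composed with $\varphi$ is either zero or a monomial times a nonvanishing analytic function.
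\item[(F4)] \emph{Whitney extension} (\cite[Ch.~VI]{St}). Let $E$ be compact. Suppose that a field $v$ on $E$ satisfies $|v(a)-v(b)|\le C|a-b|$ and $|v(a)\cdot(b-a)|\le C|a-b|^2$. Then some function with Lipschitz gradient vanishes on $E$ and has gradient $v$ there. Also, $\dist(\cdot,E)$ is comparable to a function $\tilde d$ that is smooth off $E$, with $|\nabla\tilde d|\le C$ and $\|\nabla^2\tilde d\|\le C/\tilde d$.
\end{itemize}

\begin{lemma}\label{lem:euler}
Let $\mathcal M\subset\R^q$ be a bounded tame embedded smooth manifold, and let finitely many linear maps $A$ on $\R^q$ be given. There is a constant $C$ such that every $w\in\mathcal M$ has a tangent vector $\xi$ with
\[
|A\xi-\Theta(Aw)|\le C|Aw|\qquad\text{for each of the maps }A .
\]
\end{lemma}

\begin{proof}
Since $|v_i|\log(|v|/|v_i|)\le|v|$, it suffices to treat scalar maps $A$. Apply (F3) to the closure of $\mathcal M$, and cover the source manifold by finitely many relatively compact charts. Write $w=\varphi(y)$ in one of them, and move each coordinate $y_l$ with velocity $\Theta(y_l)$. The image curve stays in $\mathcal M$ for small times, because $\mathcal M$ is open in its closure. Let $\xi$ be its velocity.

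Coordinates that vanish remain zero, so $Aw=0$ implies $A\xi=0$. Otherwise $A\varphi$ is a unit times $\prod y_l^{m_l}$, and
\[
\frac{A\xi}{Aw}=\sum_{m_l>0}m_l\log\frac1{|y_l|}+O(1)=\log\frac1{|Aw|}+O(1).\qedhere
\]
\end{proof}

\subsection{The strata}

Take $p=0$. Let $S\subset\R^{n+1}$ be the union of the graphs of $h$ and of the zero function over a small closed ball. We may assume that $S$, and all points considered below, lie in $\B(0,1/2)$.

Put $S^n=S$. Given $S^j$, stratify it by (F1), compatibly with $\{0\}$, with the two graphs, with all strata of earlier stages, and with a decomposition (F2) of $S^j$. Keep the strata of dimension $j$, and let $S^{j-1}$ be the union of the others. The strata that are kept form a partition of $S$. List them by nondecreasing dimension as $M_1=\{0\},M_2,\dots,M_\nu$, and put
\[
E_k=M_1\cup\dots\cup M_k,\qquad d_k=\dist(\cdot,E_k),\qquad d_0\equiv1 .
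\]
Each $E_k$ is compact. For $z\in S$, let $P_z$ and $P_z^\perp$ be the orthogonal projections onto the tangent and normal spaces of the stratum of $z$.

Let $z\in M_k$ with $k\ge2$, and let $v$ be tangent at $z$ with $|v|\le d_{k-1}(z)$. The field that equals $0$ on $E_{k-1}$ and $v$ at $z$ is $1$-Lipschitz. Later stages refine earlier ones, so we can apply (F1) to it once in each dimension. This gives:
\begin{equation}\label{eq:ext}
v=Y(z)\quad\text{for a stratified $C$-Lipschitz field $Y$ on $S$.}
\end{equation}
Since $P_{z'}^\perp v=P_{z'}^\perp(Y(z)-Y(z'))$, it follows that
\begin{equation}\label{eq:angle}
\|P_{z'}^\perp P_z\|\le C\,\frac{|z-z'|}{d_{k-1}(z)}\qquad(z\in M_k,\ z'\in S).
\end{equation}
For $k=1$ this is trivial. In particular, the derivative of $P_z$ along $M_k$ is $O(1/d_{k-1}(z))$.

The stratum $M_k$ lies in a Lipschitz graph of its own dimension. It is open in that graph by invariance of domain, and it is closed in the complement of $E_{k-1}$. Hence two points $z,z'\in M_k$ with $|z-z'|\le c\,d_{k-1}(z)$ are joined in $M_k$ by a path of length at most $C|z-z'|$, namely the lift of a segment. Integrating~\eqref{eq:angle} along this path gives
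\begin{equation}\label{eq:reach}
|P_z^\perp(z'-z)|\le C\,\frac{|z-z'|^2}{d_{k-1}(z)}\qquad(z,z'\in M_k).
\end{equation}
For more distant points the inequality is trivial.

Consider the tube $\{d_k<c\,d_{k-1}\}$, with $c$ small. If $a,b\in M_k$ are both nearest to a point $z$ of the tube, then $|a-b|^2=2(z-a)\cdot(b-a)$, and~\eqref{eq:reach} forces $a=b$. By the implicit function theorem, the nearest point $\pi_kz$ depends smoothly on $z$, with derivative $P_{\pi_kz}+O(d_k/d_{k-1})$.

Let $\tilde d_{k-1}$ be the smooth version of $d_{k-1}$ from (F4), with $\tilde d_0=1$. Choose a smooth $\lambda\ge0$ on $(0,\infty)$ that equals $\log(1/t)$ near $0$ and vanishes for $t\ge c'$. Here $c'$ is small enough that $d_k\le c'\tilde d_{k-1}$ places a point outside $E_k$ in the tube. Off $E_k$, define
\[
\ell_k=\lambda(d_k/\tilde d_{k-1}),\qquad L_k=\tfrac12d_k^2\,\ell_k ,
\]
and put $L_k=0$ on $E_k$. In the tube, $\nabla(d_k^2/2)=z-\pi_kz$, $\nabla\ell_k=O(1/d_k)$ and $\nabla^2\ell_k=O(1/d_k^2)$. Therefore, off $E_k$,
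\begin{equation}\label{eq:L}
\ell_k=\log\frac{d_{k-1}}{d_k}+O(1),\qquad
|\nabla L_k|\le d_k(\ell_k+C),\qquad
\nabla^2L_k=\ell_kP^\perp_{\pi_kz}+O(1).
\end{equation}
A term with the factor $\ell_k$ is read as zero outside the tube. The function $L_k$ is $C^1$, and its gradient vanishes on $E_k$. We will often use that $\ell_kd_k/d_{k-1}$ is bounded.

\begin{lemma}\label{lem:normal}
If $a$ is a point of $E_k$ nearest to $z$, then
\[
\sum_{i\le k}\bigl(\nabla L_i(z)-\nabla L_i(a)\bigr)=\Theta(z-a)+O(|z-a|).
\]
\end{lemma}

\begin{proof}
Assume $z\ne a$. The unit vector $w=(z-a)/|z-a|$ is normal to the stratum of $a$. At the point $a+tw$, with $0<t\le|z-a|$, we have $d_k=t$. Suppose that $\ell_i\ne0$ there, and let $b$ be the projection of that point on $M_i$. Then $|a-b|\le t+d_i\le2d_i$, so~\eqref{eq:angle} gives
\[
|P_bw|\le\|P_a^\perp P_b\|\le Cd_i/d_{i-1}.
\]
By~\eqref{eq:L}, $(\nabla^2L_i)w=\ell_iw+O(1)$. The sum of the $\ell_i$ telescopes to $\log(1/t)+O(1)$. Now integrate in $t$.
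\end{proof}

\subsection{Making the gradient tangent}

\begin{lemma}\label{lem:tangent}
There is a function $H$ with Lipschitz gradient such that the gradient of $F=L_1+\dots+L_\nu+H$ is stratified on $S$.
\end{lemma}

\begin{proof}
We argue by induction on $k$, starting from $L_1$. Suppose that $F=L_1+\dots+L_{k-1}+H$ has a stratified gradient on $E_{k-1}$. Define $v(z)=P_z^\perp\nabla F(z)$ on $E_k$, so that $v=0$ on $E_{k-1}$. We claim that
\begin{equation}\label{eq:claim}
|v|\le Cd_{k-1}\ \text{ on }M_k,\qquad\text{and $v$ is $C$-Lipschitz along paths in $M_k$.}
\end{equation}

Assume the claim. Then $v$ is Lipschitz on $E_k$: use the paths above for nearby points, and the first bound for all other pairs. Also $|v(a)\cdot(b-a)|\le C|a-b|^2$. This follows from~\eqref{eq:reach} if $a,b\in M_k$, and from $d_{k-1}(a)\le|a-b|$ if $b\in E_{k-1}$. By (F4), $v$ is the restriction of a Lipschitz gradient $\nabla H'$. Since $\nabla L_k=0$ on $E_k$, the function $F+L_k-H'$ completes the induction step.

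It remains to prove~\eqref{eq:claim}. This is trivial if $\dim M_k=0$. Otherwise fix $z_0\in M_k$ and a unit tangent vector $\tau$ at $z_0$. Given $z_i\in M_{k_i}$ with $k_i>1$, let $z_{i+1}$ be a nearest point of $E_{k_i-1}$. This chain ends at some $z_m=0$. The gradients of the $L_j$ with $j\ge k_i$ vanish at both $z_i$ and $z_{i+1}$. Hence Lemma~\ref{lem:normal} gives
\[
\nabla F(z_i)-\nabla F(z_{i+1})=\Theta(z_i-z_{i+1})+O(|z_i-z_{i+1}|).
\]

Apply Lemma~\ref{lem:euler} to the product of the unit tangent bundle of $M_k$ with $M_{k_1},\dots,M_{k_m}$, and to the linear maps $\tau$ and $z_i-z_{i+1}$. Only finitely many such products occur, so the constants are uniform. We obtain tangent vectors $\xi_i$ at $z_i$, with $\xi_m=0$, and a bounded velocity $\tau'$ for $\tau$, such that
\[
\xi_i-\xi_{i+1}=\Theta(z_i-z_{i+1})+O(|z_i-z_{i+1}|).
\]
Let $\mathrm{II}$ be the second fundamental form of $M_k$ at $z_0$. The normal component of $\tau'$ is $\mathrm{II}(\xi_0,\tau)$. By symmetry of $\mathrm{II}$,
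\begin{equation}\label{eq:II}
|\mathrm{II}(\tau,\xi_0)|\le C .
\end{equation}

The vectors $\zeta_i=\nabla F(z_i)-\xi_i$ satisfy $|\zeta_i-\zeta_{i+1}|\le C|z_i-z_{i+1}|$. They are tangent for $i\ge1$, and $\zeta_m=0$. Suppose that $i\ge1$ and that $\zeta_{i+1}=Y(z_{i+1})$ for a stratified $C$-Lipschitz field $Y$. Then $\zeta_i-Y(z_i)$ is tangent and of length $O(d_{k_i-1}(z_i))$. By~\eqref{eq:ext}, $\zeta_i$ is also the value of such a field. After at most $\nu$ steps we have such a field $Y$ with $Y(z_1)=\zeta_1$. Consequently
\begin{equation}\label{eq:split}
\nabla F(z_0)=\xi_0+Y(z_0)+O(d_{k-1}(z_0)).
\end{equation}
The first two terms are tangent, which proves the first part of~\eqref{eq:claim}.

Along a path in $M_k$ with unit velocity $\tau$, we have almost everywhere
\[
D_\tau v=(D_\tau P^\perp)\nabla F+P^\perp D_\tau\nabla F .
\]
Insert~\eqref{eq:split} in the first term. The contribution of $\xi_0$ is $-\mathrm{II}(\tau,\xi_0)$, which is bounded by~\eqref{eq:II}. That of $Y$ is bounded because $P^\perp Y\equiv0$ and $Y$ is $C$-Lipschitz. That of the remainder is bounded because $D_\tau P^\perp=O(1/d_{k-1})$. By~\eqref{eq:L}, the second term is
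\[
\sum_{i<k}\ell_iP^\perp_{z_0}P^\perp_{\pi_iz_0}\tau+O(1)
=-\sum_{i<k}\ell_iP^\perp_{z_0}P_{\pi_iz_0}\tau+O(1).
\]
By~\eqref{eq:angle}, each summand is $O(\ell_id_i/d_{i-1})=O(1)$. This proves~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Take $F$ from Lemma~\ref{lem:tangent}, write $z=(x,t)$, and set $f(x)=F(x,h(x))-F(0)$. Then
\[
\nabla f=\nabla_xF+(\partial_tF)\nabla h,\qquad h=O(|x|^2),\qquad\nabla h=O(|x|).
\]

(a) We have $\nabla L_1=\Theta(z)+O(|z|)$. For $k\ge2$ we have $|\nabla L_k|\le Cd_{k-1}\le C|z|$. Also $\nabla H(0)=0$. Thus $\nabla F=\Theta(z)+O(|z|)$, and (a) follows.

(b) Let $s=|z-z'|$, and evaluate the distances $d_k$ at $z$. We claim that
\[
|\nabla L_k(z)-\nabla L_k(z')|\le6s\log\frac{d_{k-1}+s}{d_k+s}+Cs .
\]
If $d_k\ge2s$, integrate the Hessian estimate in~\eqref{eq:L} along the segment. If $d_k<2s$, then~\eqref{eq:L} bounds each of the two gradients by $3s\log((d_{k-1}+s)/s)+Cs$, which again suffices. Summing over $k$ gives
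\[
|\nabla F(z)-\nabla F(z')|\le6s\log(1/s)+Cs .
\]
Since $\nabla h$ is Lipschitz and vanishes at $0$, (b) holds on a small enough ball.

(c) Let $h(x)>0$, and let $w$ be the vertical unit vector. It is normal to the stratum of $a=(x,0)$, so $\partial_tF(a)=0$. Consider a point $(x,t)$ with $0<t<h(x)$. It lies outside $S$, and $d_\nu\le t$ there. Put $\sigma_k=(d_k+t)/(d_{k-1}+t)$. We claim that
\[
\partial_t^2L_k\ge\log(1/\sigma_k)-C .
\]
If $\ell_k=0$ or $d_{k-1}\le t$, then $\sigma_k\ge c$, and the claim follows from~\eqref{eq:L}. Otherwise let $b=\pi_k(x,t)$. By~\eqref{eq:angle}, $|P_bw|\le\|P_a^\perp P_b\|\le C\sigma_k$. Now $\partial_t^2L_k=\ell_k(1-|P_bw|^2)+O(1)$ and $\ell_k\ge\log(1/\sigma_k)-C$. The claim follows because $\sigma^2\log(1/\sigma)$ is bounded on $(0,1]$.

The lower bounds add up to at least $\log(1/t)-C$. Integrating in $t$, and using that $\nabla H$ is Lipschitz, we get
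\[
\partial_tF(x,h(x))\ge h\,(\log(1/h)-C).
\]
Tangency of $\nabla F$ to the graph of $h$ says that $\partial_tF=\nabla_xF\cdot\nabla h$. Hence $\nabla f\cdot\nabla h=(1+|\nabla h|^2)\,\partial_tF$, and (c) holds near $0$.
\end{proof}

\section{A global Lyapunov function}

Let $V$ be a tame loss. We say that a triple $(x,\delta,G)$ is \emph{$\kappa$-admissible} if $x\ne0$, $\B(x,2\delta)\subset\X$, and
\[
0\le G\le\max_{\B(x,2\delta)}|\nabla V|,\qquad
\max\{\Delta(x,\delta),\,\delta G\}\le\kappa V(x).
\]

\begin{theorem}\label{thm:lyap}
For every tame loss $V$ there are a $C^1$ size function $\Phi$, a constant $c_0>0$, and a function $\Lambda$ on $\X\setminus\{0\}$ with positive infimum on each compact subset, such that
\begin{equation}\label{eq:Lam}
\Lambda(x)\ge c_0\,|\nabla\Phi(x)|\,V(x)/|x|
\end{equation}
and the following holds. For each $\eps>0$ there is a $\kappa>0$ such that, for every $\kappa$-admissible triple and every $y\in\B(x,\delta)$,
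\begin{equation}\label{eq:main}
\nabla\Phi(y)\cdot\nabla V(y)\ge\Lambda(x),\qquad
G\,|\nabla\Phi(y)-\nabla\Phi(x)|\le\eps\Lambda(x).
\end{equation}
Near $0$, $\Phi$ is the function of Proposition~\ref{prop:local} for $h=V$, and $\Lambda=\frac14V\log(1/V)$.
\end{theorem}

For a convex loss on $\R^n$, the inequalities~\eqref{eq:Lam} and~\eqref{eq:main} hold with $\Phi=|x|^2/2$ and $\Lambda=V/2$. The theorem supplies a substitute for this function that is also a barrier for $\X$.

\begin{proof}
We always take $\kappa\le1/4$, and write $\bar\kappa=\kappa\log(1/\kappa)$. For an admissible triple, $V$ lies between $\frac34V(x)$ and $\frac54V(x)$ on $\B(x,2\delta)$. That ball therefore avoids $0$ as well as $\partial\X$. So $\delta\le|x|/2$, and $\delta\le|x-p|/2$ for all $p\in\partial\X$. Put $\theta=\delta G/V(x)\le\kappa$. If $\theta>0$, then
\begin{equation}\label{eq:theta}
G\delta\log\frac1\delta=\theta V(x)\Bigl(\log\frac1\theta+\log\frac G{V(x)}\Bigr).
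\end{equation}
If $\theta=0$, the second inequality in~\eqref{eq:main} is trivial.

\medskip
\emph{Step 1: the minimizer.}
Let $f_0$ be the function of Proposition~\ref{prop:local} for $h=V$. For $x$ near $0$, property (c) gives the first inequality in~\eqref{eq:main} for $f_0$, with $\Lambda=\frac14V\log(1/V)$. Since $G\le1$, property (b) and~\eqref{eq:theta} give the second with $\eps=C\bar\kappa$. Property (a) and $V\le|x|$ give~\eqref{eq:Lam}.

\medskip
\emph{Step 2: a function for each boundary point.}
Let $\Gamma$ be the boundary of $\X$ in the sphere $\R^n\cup\{\infty\}$. It is compact.

For $p\in\partial\X$, let $h=V^{-N'}$ on $\X$ and $h=0$ elsewhere. For large $N'$, \eqref{eq:poly} shows that $h$ and its first two derivatives are $O(\dist(\cdot,\partial\X)^2)$ near $p$. Thus $h$ is $C^2$ there. Let $f_p$ be the function given by Proposition~\ref{prop:local}. Property (c) becomes
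\[
-\nabla f_p\cdot\nabla V\ge\tfrac12V\log V .
\]
Put $\rho_p(x)=|x-p|$ and $m_p(x)=1$.

If $\infty\in\Gamma$, let $\iota(x)=x/|x|^2$. The same construction, applied to $V\circ\iota$ at the origin, gives a function $f$. Put $f_\infty=f\circ\iota$, $\rho_\infty(x)=1/|x|$ and $m_\infty(x)=|x|^{-4}$. The derivative of $\iota$ is $|x|^{-2}$ times an orthogonal matrix, so
\[
-\nabla f_\infty\cdot\nabla V\ge\tfrac12m_\infty V\log V .
\]

For each $p\in\Gamma$, choose $R_p\le1/10$ so that these inequalities and (b) hold on $U_p=\{\rho_p<R_p\}$, and so that $V\ge10$ on $U_p\cap\X$. By (a), we may also require that, on $U_p$,
\[
\tfrac14\rho_p^2\log\frac1{\rho_p}\le f_p\le\rho_p^2\log\frac1{\rho_p}\le\rho_p,
\qquad
|\nabla f_p|\le2\sqrt{m_p}\,\rho_p\log\frac1{\rho_p}.
\]
From here on, $C$ and $c$ do not depend on $p$ or $\kappa$. Consider an admissible triple with $\B(x,\delta)\subset U_p$, and write $W_p=m_p(x)V(x)\log V(x)$. For $y\in\B(x,\delta)$ we claim that
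\begin{equation}\label{eq:five}
\begin{gathered}
C_1^{-1}\le f_p(y)/f_p(x)\le C_1,\qquad
-\nabla f_p(y)\cdot\nabla V(y)\ge cW_p,\\
|\nabla f_p(x)|\,V(x)/|x|\le CW_p,\qquad
G\delta\,|\nabla f_p(y)|^2\le C\kappa f_p(x)W_p,\\
G\,|\nabla f_p(y)-\nabla f_p(x)|\le C\bar\kappa W_p .
\end{gathered}
\end{equation}
The first line follows from $\frac12\le\rho_p(y)/\rho_p(x)\le2$. For the second, use in addition that $\log(1/\rho_p)\le N\log V$ by~\eqref{eq:poly}, and that $|x|\ge c$ when $V(x)\ge10$.

For finite $p$, the last line follows from (b) and~\eqref{eq:theta}, because $G\le CV(x)^N$. For $p=\infty$ we have $|\iota x-\iota y|\le2\delta/|x|^2$ and $\|D\iota(x)-D\iota(y)\|\le C\delta/|x|^3$. Hence
\[
|\nabla f_\infty(y)-\nabla f_\infty(x)|\le Cm_\infty(x)\,\delta\log(|x|^2/\delta),
\]
and we conclude in the same way, using $|x|\le V(x)^N$.

\medskip
\emph{Step 3: a pole at each boundary point.}
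Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let
\[
\eta_p=R_p^2/100,\qquad\psi_p(t)=t^{-(n+2)}\chi(t/\eta_p).
\]
Define $\Psi_p=\psi_p(f_p)$ on $U_p\cap\X$, and $\Psi_p=0$ on the rest of $\X$. Its support lies in $\{\rho_p\le R_p/5\}$. So if the ball $\B(x,\delta)$ of an admissible triple meets the support, it is contained in $U_p$.

Put $a_p=\eta_p^{-(n+3)}$. Let $A_p(x)=f_p(x)^{-(n+3)}$ if $x\in U_p$ and $C_1f_p(x)<\eta_p/2$, and let $A_p(x)=0$ otherwise. For $t$ within a factor $C_1$ of $f_p(x)$,
\[
-\psi_p'(t)\ge cA_p(x),\qquad
|\psi_p'(t)|+f_p(x)|\psi_p''(t)|\le Cf_p(x)^{-(n+3)}\le C(A_p(x)+a_p).
\]
Write $A_p^+=A_p+a_p\mathbf 1_{U_p}$. By the chain rule and~\eqref{eq:five}, every admissible triple satisfies
\begin{equation}\label{eq:three}
\begin{gathered}
\nabla\Psi_p(y)\cdot\nabla V(y)\ge cA_p(x)W_p,\qquad
|\nabla\Psi_p(x)|\,V(x)/|x|\le CA_p^+(x)W_p,\\
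G\,|\nabla\Psi_p(y)-\nabla\Psi_p(x)|\le C\bar\kappa A_p^+(x)W_p .
\end{gathered}
\end{equation}

\medskip
\emph{Step 4: adding the poles.}
The radii $R_p$ need not be bounded below, so we sort the boundary points. Let
\[
\Gamma_k=\{p\in\partial\X:\ |p|\le k,\ \eta_p\ge1/k\},\qquad k\ge1 .
\]
These sets cover $\partial\X$. For $j\ge1$, choose a maximal $2^{-j}$-separated subset $\Gamma_{kj}$ of $\Gamma_k$. It has at most $C_k2^{jn}$ points. Give each of them the weight $w=c_k2^{-j(n+1)}$. Choose the numbers $c_k>0$ so small that the sum of $w\,a_p(2+|p|)^4$ over all $k$, $j$ and $p\in\Gamma_{kj}$ is finite. If $\infty\in\Gamma$, include it with weight $1$. Summing over this family, define
\[
\Psi=\sum w\,\Psi_p,\qquad\mathcal A=\sum w\,A_pm_p .
\]
On a compact subset of $\X$ the functions $f_p$ are uniformly bounded below. Hence both series converge, and $\Psi$ is $C^1$.

Let $q\in\Gamma_k$ and $|x-q|\le2^{-j}$, with $j$ large. Some $p\in\Gamma_{kj}$ has $f_p(x)\le|x-p|\le2^{1-j}$. For this $p$ we have $A_p(x)\ge1$, and
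\[
\Psi(x)\ge c_k2^{-j(n+1)}2^{(j-1)(n+2)} .
\]
Thus $\Psi(x)\to\infty$ as $x\to q$. At $q=\infty$ the same conclusions come from $\Psi_\infty$. Since $\Gamma$ is compact, $\Psi$ has compact sublevel sets, and $\mathcal A(x)\ge c(1+|x|)^{-4}$ outside a compact subset of $\X$. On the other hand, the choice of weights gives
\[
\sum w\,a_pm_p(x)\mathbf 1_{U_p}(x)\le C(1+|x|)^{-4}.
\]
So $\sum wA_p^+m_p\le C\mathcal A$ where $V$ is large. Summing~\eqref{eq:three}, we find that $\Psi$ satisfies~\eqref{eq:Lam} and~\eqref{eq:main} there, with $\Lambda=c\,\mathcal AV\log V$ and $\eps=C\bar\kappa$. Moreover, $\nabla\Psi\cdot\nabla V\ge0$ on all of $\X$, and $\Psi=0$ near $0$.

\medskip
\emph{Step 5: the compact part.}
Let $\Phi_0$ be a smooth nondecreasing function of $f_0$ that equals $f_0$ near $0$ and is a positive constant near the edge of a small ball. Extend it by that constant. Then $\nabla(\Phi_0+\Psi)\cdot\nabla V\ge0$, with strict inequality where $V>0$ is small or large.

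Choose a smooth nondecreasing $\varphi$, with $\varphi(0)=0$, whose derivative has compact support in $(0,\infty)$ and is positive on the remaining values of $V$. Then
\[
\Phi=\Phi_0+\varphi(V)+\Psi
\]
is a $C^1$ size function, and $\nabla\Phi\cdot\nabla V>0$ off the origin. Steps 1 and 4 apply to $\Phi$ when $V(x)<v_0$ or $V(x)>v_1$, for suitable $0<v_0<v_1$.

On the compact set $\{v_0\le V\le v_1\}$, put $\Lambda=\frac12\nabla\Phi\cdot\nabla V$. Since $V$ is not constant on any ball, the radii of $\kappa$-admissible triples centered in this set tend to zero uniformly with $\kappa$. Now~\eqref{eq:Lam} and~\eqref{eq:main} follow from compactness and continuity.
\end{proof}

\section{Application to gradient flows}

\subsection{ISS with respect to the spread}

A \emph{probed trajectory} is a locally absolutely continuous map $x:[0,T)\to\X$ such that
\[
\dot x(t)=-g(t)+u(t)
\]
almost everywhere, where $g(t)$ is the reading of some probe at $x(t)$ and $u$ is essentially bounded. The probes may vary arbitrarily in time.

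\begin{theorem}\label{thm:iss}
Let $V$ be a tame loss and $\omega$ a size function. There are $\kappa>0$, $\bar u\in[0,\infty]$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. Let $D\ge0$, and consider a probed trajectory with $\|u\|_\infty\le\bar u$ whose probes have spread at most $\max\{\kappa V(x(t)),D\}$. Then
\begin{equation}\label{eq:iss}
\omega(x(t))\le\beta(\omega(x(0)),t)+\gamma(D)+\gamma(\|u\|_\infty)\qquad\text{for all }t\in[0,T).
\end{equation}
Let $q=\liminf_{|x|\to\infty}V(x)/|x|$, with $q=\infty$ if $\X$ is bounded. One can take $\bar u>0$ if $q>0$, and $\bar u=\infty$ if $q=\infty$.

Moreover, there are $C,D_0>0$ such that, if $T=\infty$, $u=0$ and $D\le D_0$, then
\begin{equation}\label{eq:gain}
\limsup_{t\to\infty}|x(t)|\le2\max_{\kappa V(y)\le D}|y|,\qquad
\limsup_{t\to\infty}\frac1t\int_0^tV(x(s))\,ds\le CD .
\end{equation}
\end{theorem}

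\begin{proof}
Take $\kappa$ from Theorem~\ref{thm:lyap} with $\eps=1/2$. A probe at $x\ne0$ of spread at most $\kappa V(x)$ gives an admissible triple, with $G=\int|\nabla V|\,d\mu$. Hence its reading satisfies
\begin{equation}\label{eq:drift}
\nabla\Phi(x)\cdot g\ \ge\ \int\nabla\Phi\cdot\nabla V\,d\mu-G\max_{y\in\B(x,\delta)}|\nabla\Phi(y)-\nabla\Phi(x)|\ \ge\ (1-\eps)\Lambda(x).
\end{equation}
By~\eqref{eq:Lam}, we get $\dot\Phi\le-\Lambda/4$ outside the set
\[
Z=\{\kappa V\le D\}\ \cup\ \{x:\ c_0V(x)\le4\|u\|_\infty|x|\}.
\]
Take $\bar u=c_0q/8$. Then both pieces of $Z$ are compact, and they decrease to $\{0\}$ as $D$ and $\|u\|_\infty$ decrease to zero. So $\max_Z\Phi\le\gamma_0(D)+\gamma_0(\|u\|_\infty)$ for some $\gamma_0\in\mathcal K_\infty$. Also $\Lambda\ge\alpha(\Phi)$ for some continuous positive definite $\alpha$. The comparison lemma~\cite[Lemma~4.4]{LSW} now gives
\[
\Phi(x(t))\le\max\bigl\{\beta_0(\Phi(x(0)),t),\ \max_Z\Phi\bigr\}
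\]
with $\beta_0\in\mathcal{KL}$. Comparing $\Phi$ with $\omega$ yields~\eqref{eq:iss}.

Near $0$ we have $\Phi=(\frac12+o(1))|x|^2\log(1/|x|)$, which gives the first bound in~\eqref{eq:gain}. For the second we may assume $D>0$. Since $|x|^a\le V\le|x|$ near $0$, the first bound shows that eventually $\log(1/V(x(t)))\ge c\log(1/D)$. At such times, if $\kappa V\ge D$, then~\eqref{eq:drift} gives $\dot\Phi\le-cV\log(1/D)$. If instead $\kappa V<D$, the probe lies near $0$, with $G\le1$ and $G\delta\le D$. Properties (b) and (c) then give
\[
\dot\Phi\le10\,G\delta\log(1/\delta)\le10\,D\log(1/D).
\]
In both cases $\dot\Phi\le(CD-cV)\log(1/D)$. Integrate and divide by $t$.
\end{proof}

\begin{remark}
The estimate~\eqref{eq:iss} confines the trajectory to a compact subset of $\X$, so there is no escape in finite time. If $|\nabla V|$ is a size function, as assumed in~\cite{S}, then $q=\infty$. Indeed, the unperturbed flow loses at least $b$ units of cost per unit length until it enters the compact set $\{|\nabla V|\le b\}$, and $b$ is arbitrary.
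\end{remark}

\begin{remark}\label{rem:quad}
On a compact subset of $\X$ we have $|\nabla V|^2\le CV$, because $V$ is $C^2$ and nonnegative. A probe there of small radius $\delta$ therefore has spread at most
\begin{equation}\label{eq:small}
C(\delta\sqrt V+\delta^2)\le\max\{\kappa V,\,C'\delta^2\}.
\end{equation}
Apply this on a sublevel set of $\Phi$, which is invariant when $\delta$ is small. For initial states in a given compact set, with $u=0$ and $|e|\le\delta$ small, the long-run average excess cost of~\eqref{eq:sys} is then $O(\delta^2)$, however degenerate the minimum.

This order is optimal when $\nabla^2V(0)\neq0$, since a constant $e$ makes $-e$ an equilibrium. It cannot be obtained by regarding the error as an arbitrary additive input of order $\delta$. For $V=x_1^a+x_2^2$ with $a$ even, such an input can sustain a cost of order $\delta^{a/(a-1)}$.
\end{remark}

\subsection{The LQR loss}

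Let $(A,B)$ be stabilizable, and let $Q,R,\Sigma$ be positive definite. Let $\X$ be the set of gains $K$ for which $A_K=A-BK$ is Hurwitz, with the Frobenius norm. The cost is
\[
J(K)=\trace(P\Sigma),\qquad A_K^TP+PA_K+Q+K^TRK=0 .
\]
The set $\X$ is semialgebraic and $J$ is rational. It is known that $J$ has compact sublevel sets, and that its only critical point is a nondegenerate minimizer $K_*$~\cite{FP,MZSJ}. So $V=J-J(K_*)$ is a tame loss, after a translation.

\begin{proposition}\label{prop:lqrtrap}
Suppose that $(A,B)$ is controllable, has one input, and has order $l\ge5$. For every $\delta>0$, the system $\dot K=-\nabla J(K+e)$ has periodic solutions of arbitrarily high cost, with $|e|\le\delta$ and with $K$ and $K+e$ stabilizing at all times.
\end{proposition}

\begin{proof}
The characteristic polynomial of $A_K$ identifies gains affinely with monic polynomials of degree $l$. Let $K_0\in\partial\X$ correspond to $s^l$, and let $O$ be the open ball of radius $\delta/2$ around it. By Lemma~\ref{lem:trap}, applied at stabilizing gains close to $K_0$, it suffices to show that $0$ lies in the convex hull of $\nabla J(O\cap\X)$.

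If it does not, some $\xi\ne0$ satisfies $\xi\cdot\nabla J\le0$ on $O\cap\X$. Since $J$ blows up at $\partial\X$, moving within $O$ in the direction $\xi$ preserves $\X$, and hence preserves its closure. Let $\pi\ne0$ be the polynomial increment corresponding to $\xi$. For small $w,b>0$, and then for small $t>0$, the polynomial
\[
(s^2+w^2)^2(s+b)^{l-4}+t\,\pi(s)
\]
has no root with positive real part. If $\pi(iw)\ne0$, its two roots near $iw$ are
\[
iw\pm\sqrt{t\zeta}+o(\sqrt t),\qquad\zeta=\frac{\pi(iw)}{4w^2(iw+b)^{l-4}} .
\]
So $\zeta$ must be real and negative for all small $b$. This is impossible, because its argument varies with $b$. Therefore $\pi(iw)=0$ for all small $w$, which contradicts $\pi\ne0$.
\end{proof}

The errors must thus shrink near $\partial\X$. A sufficient scale is the distance to instability, capped at one:
\[
r(K)=\min\Bigl\{1,\ \min_{w\in\R}\sigma_{\min}(iwI-A_K)\Bigr\}.
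\]

\begin{lemma}\label{lem:lqr}
There are $C,c>0$ such that $|\nabla J|\le CJ/r$, $\ r\ge c/J$, and $J\ge c|K|$ on $\X$. For every $\kappa>0$ there are $\theta_0,C'>0$ with the following property. If $\theta\le\theta_0$ and $\delta\le\theta r(K)$, then $\B(K,2\delta)\subset\X$, and each probe at $K$ of radius $\delta$ has spread at most
\[
\min\bigl\{C\theta J(K),\ \max\{\kappa V(K),C'\theta^2\}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $T(s)=(sI-A_K)^{-1}$, and let $H$ be the matrix obtained by stacking $Q^{1/2}$ and $R^{1/2}K$. Then $J=\|HT\Sigma^{1/2}\|_2^2$ in the $\mathcal H_2$ norm, so $\|HT\|_2$ and $\|T\|_2$ are $O(\sqrt J)$. The derivative of $HT$ in a unit direction $E$ is $H'T-HTBET$, with $H'$ bounded. Its $\mathcal H_2$ norm is at most $C\sqrt J(1+\|T\|_\infty)$. This proves the first bound.

If $v=(iwI-A_K)z$, the Lyapunov equation gives $2\operatorname{Re}z^*Pv\ge z^*Qz$. Hence $|z|\le C\|P\||v|\le CJ|v|$, which proves the second.

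Let $A_KY+YA_K^T+\Sigma=0$. Testing this on an eigenvector of $Y$ gives $\lambda_{\min}(Y)\ge\lambda_{\min}(\Sigma)/(2\|A_K\|)$. The third bound follows, since $J=\trace((Q+K^TRK)Y)$.

Singular values are Lipschitz. So, for small $\theta$, the ball $\B(K,2\delta)$ lies in $\X$ and $r\ge r(K)/2$ on it. Thus $|\nabla\log J|\le C/r(K)$ on this ball, and the spread is at most $C\theta J(K)$. Where $V\ge1$, this is at most $\kappa V$ for small $\theta$. Where $V\le1$, use~\eqref{eq:small}.
\end{proof}

\begin{theorem}\label{thm:lqr}
Let $\omega$ be a size function centered at $K_*$. There are $\theta_0,\bar u,C>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that the following holds. Consider any probed trajectory of the LQR loss with radii at most $\theta r(K(t))$, where $\theta\le\theta_0$ and $\|u\|_\infty\le\bar u$. Then
\[
\omega(K(t))\le\beta(\omega(K(0)),t)+\gamma(\theta)+\gamma(\|u\|_\infty).
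\]
If $u=0$ and $T=\infty$, then $\limsup_{t\to\infty}|K(t)-K_*|\le C\theta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lqr}, Theorem~\ref{thm:iss} applies with $q>0$ and $D=C'\theta^2$. The last assertion follows from~\eqref{eq:gain}, because the minimum is nondegenerate.
\end{proof}

For a scalar plant with $B\ne0$, $r(K)$ is proportional to $\dist(K,\partial\X)$ near the boundary, so no radius of larger order is possible there. In that example the permitted errors change the gradient by a quantity of order $\theta/r^2$, which is unbounded.

\section{Descent in discrete time}

Theorem~\ref{thm:lyap} also controls finite steps, provided that they stay within the probing radius. Let $g$ be the reading of a probe at $x\neq0$ of spread at most $\kappa V(x)$, and let $\lambda\ge0$ satisfy $\lambda|g|\le\delta$. Since $|g|\le G$, \eqref{eq:main} and~\eqref{eq:drift} give
\[
\Phi(x-\lambda g)\le\Phi(x)-(1-2\eps)\lambda\Lambda(x).
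\]
This covers gradient descent with rounded or outdated arguments, as long as the spread condition holds. We now turn to the case in which only costs are measured.

\subsection{The two-point method}

Consider the iteration
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\lambda_k\,\frac n{2\delta_k}\Bigl(V(x_k+\delta_kU_k)-V(x_k-\delta_kU_k)+\nu_k\Bigr)U_k .
\end{equation}
The radius $\delta_k>0$ and the step $\lambda_k\ge0$ are determined by the past. The direction $U_k$ is uniform on the unit sphere and independent of the past. The measurement noise $\nu_k$ has mean zero given the past and $U_k$. Write $\Delta_k=\Delta(x_k,\delta_k)$.

\begin{theorem}\label{thm:two}
For every tame loss there is a $\kappa>0$ with the following property. Let $x_0\in\X$. Suppose that, for all $k$ less than a stopping time $\tau\le\infty$, we have $\B(x_k,2\delta_k)\subset\X$ and
\[
\Delta_k\le\kappa V(x_k),\qquad n\lambda_k\Delta_k\le\delta_k^2,\qquad|\nu_k|\le\Delta_k .
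\]
Then, almost surely on $\{\tau=\infty\}$, either $x_k\to0$, or else $\sum\lambda_k<\infty$ and the iterates stay in a compact subset of $\X\setminus\{0\}$. In particular, if $\lambda_k=\lambda(x_k)$ for a continuous positive function $\lambda$ on $\X\setminus\{0\}$, then $x_k\to0$ almost surely on $\{\tau=\infty\}$.
\end{theorem}

\begin{proof}
Take the number given by Theorem~\ref{thm:lyap} for $\eps=1/(16n)$, and divide it by the constant $M$ of Lemma~\ref{lem:two} to obtain $\kappa$. Let $k<\tau$ and $G=\Delta_k/(4\delta_k)$. The triple $(x_k,\delta_k,G)$ is admissible, and the step $\xi=x_{k+1}-x_k$ satisfies
\[
|\xi|\le n\lambda_k\Delta_k/\delta_k=4n\lambda_kG,\qquad|\xi|\le\delta_k .
\]
By the mean value theorem and~\eqref{eq:main},
\[
\Phi(x_{k+1})\le\Phi(x_k)+\nabla\Phi(x_k)\cdot\xi+\tfrac14\lambda_k\Lambda(x_k).
\]
By Lemma~\ref{lem:two}, the conditional mean of $\xi$ is $-\lambda_k$ times the reading of a probe to which~\eqref{eq:drift} applies. Hence
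\[
\Ex[\Phi(x_{k+1})\mid\text{past}]\le\Phi(x_k)-\tfrac12\lambda_k\,\alpha(\Phi(x_k)),
\]
with $\alpha$ as in the proof of Theorem~\ref{thm:iss}. So $\Phi(x_{k\wedge\tau})$ is a nonnegative supermartingale. Almost surely it has a finite limit, and $\sum_{k<\tau}\lambda_k\alpha(\Phi(x_k))<\infty$. On $\{\tau=\infty\}$, a zero limit gives the first alternative and a positive limit gives the second.
\end{proof}

\subsection{Application to policy search}

The hypotheses of Theorem~\ref{thm:two} involve the optimal cost and the oscillation $\Delta_k$. For LQR they can be enforced, until the gain is nearly optimal, from the current cost alone.

\begin{corollary}
For each LQR problem as above there are $\theta_0,C>0$ such that the following holds for $0<\theta\le\theta_0$. Run~\eqref{eq:alg} from any stabilizing gain, with exact values of $J$ and with
\[
\delta_k=\frac\theta{J(K_k)},\qquad\lambda_k=\frac{\theta^2}{J(K_k)^3}.
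\]
Then every iterate and every trial gain $K_k\pm\delta_kU_k$ is stabilizing. With probability one, some iterate satisfies $J(K_k)-J(K_*)\le C\theta^2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:lqr}, $\delta_k\le\theta r(K_k)/c$. For small $\theta$, the same lemma gives $\B(K_k,2\delta_k)\subset\X$ and $\Delta_k\le C\theta J(K_k)$. Hence $n\lambda_k\Delta_k\le\delta_k^2$, and $K_{k+1}\in\B(K_k,\delta_k)$. This proves the first assertion.

The lemma also gives $\Delta_k\le\max\{\kappa V(K_k),C'\theta^2\}$. So Theorem~\ref{thm:two} applies up to the first time $\tau$ at which $\kappa V(K_k)\le C'\theta^2$. On $\{\tau=\infty\}$ the first alternative is impossible by the definition of $\tau$. The second is impossible because $\lambda_k$ is bounded below on compact sets. Thus $\tau<\infty$ almost surely.
\end{proof}

\section{Discussion}

We have shown that gradient flows of tame losses are globally ISS with respect to errors in the point of evaluation, when these are measured by their spread. The Euclidean norm of the error does not have this property, even for LQR.

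The closest earlier work concerns additive errors. Besides~\cite{S,CJS}, this includes the discrete-time results in~\cite{CJSB}, the stochastic results in~\cite{CJS2}, and the H\"older bounds for semialgebraic losses in~\cite{BLMP}. In~\cite{FBS}, zeroth-order methods are studied through ISS as perturbations of first-order ones, using a Lipschitz constant for the gradient. The analyses of derivative-free LQR in~\cite{FGKM,Mal,MZSJ} choose the radius and the step according to the initial cost, and they succeed with a specified probability. They also give sample complexity bounds, which we do not.

It is well known that small measurement errors can destroy global stability of nonlinear systems~\cite{Fr}, and that a smooth Lyapunov function provides some tolerance to them~\cite{LS}. For tame gradient systems, Theorem~\ref{thm:iss} identifies that tolerance as a fixed fraction of the excess cost. Proposition~\ref{prop:lqrtrap} rests on a classical singularity of the stability boundary, the one at a double pair of imaginary roots~\cite{A}. Resolution of singularities was used by Palamodov~\cite{Pa} to construct Euler-type vector fields in stability theory, and Lemma~\ref{lem:euler} is in that spirit. Lipschitz stratifications have been applied to subgradient sequences in~\cite{LaS}.

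Several questions remain. Our proof gives no numerical value for $\kappa$, and for LQR it would be useful to bound it in terms of the problem data. The linear bound on the cost in~\eqref{eq:gain} is for time averages, and we have not proved it pointwise at degenerate minima. Finally, finite differences along coordinate axes evaluate each partial derivative at a different point. They are not, in general, readings of a probe, and our results do not cover them.

\end{document}
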